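\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{\textbf{The proportion of variance explained by many weak factors:\\ an exact minimax risk}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the proportion of variance explained by the latent factors can be estimated from $n$ Gaussian observations whose $p\times p$ covariance matrix is low rank plus sparse. No lower bound is placed on the $r$ latent eigenvalues. Factors below the spectral detection threshold can then carry a proportion of order $r/\sqrt{np}$. We prove that, as $r$ grows, their joint contribution can be measured with an error of smaller order. For a spherical residual, the minimax relative error for the residual variance is asymptotic to
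\[
\frac{\pi^2}{8}\,\frac{r}{\sqrt{np}\,\log^2 r}
\]
whenever $r\to\infty$ and $r+\log(np)=o(\min(n,p))$. The same expression is the minimax error for the explained proportion when the latent eigenvalues are at most of order $p^{1/2}$. We also find the minimax rate for larger spikes and for $r$ up to a fixed fraction of $\min(n,p)$, and we attain it without knowing $r$. The rate is unchanged when the residual covariance is unknown and sufficiently sparse and the factors are incoherent. The estimator, called CORE (COntour Residual Estimator), does not extract any factor.
\end{abstract}

\section{Introduction}

Many large covariance matrices are modelled as
\[
\Sigma=L+S,
\]
where $L$ is positive semidefinite with rank at most $r$ and $S$ is positive definite and sparse. The importance of the latent factors is usually summarized by the explained proportion
\[
\theta=\frac{\tr L}{\tr\Sigma}=1-\frac{\tr S}{\tr\Sigma}.
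\]

Farn\`e and Montanari (2020) draw attention to how much this number depends on the method. They compare POET (Fan et al., 2013), which keeps the leading principal components, with their estimator UNALCE, which thresholds the latent eigenvalues and then un-shrinks the survivors. On the same banking data, with six factors in both cases, the two methods report $0.61$ and $0.32$. The authors ask what the true proportion is. We ask how precisely any method can determine it.

The guarantees for POET and UNALCE require the smallest latent eigenvalue to be large enough for $L$ to be recovered. So does later weak factor theory, such as Fan et al. (2024). Without such a requirement there is an evident obstacle. If $S=\sigma^2I_p$, a latent eigenvalue below $\sigma^2\sqrt{p/n}$ produces no outlying sample eigenvalue (Baik et al., 2005), and no test detects it consistently (Onatski et al., 2013). Together, $r$ such factors carry a proportion of order $r/\sqrt{np}$. An estimator which adds up the factors it has found misses this amount. If $r$, $n$ and $p$ are comparable, the amount does not vanish.

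We show that $r/\sqrt{np}$ is not the limit of accuracy, and we find the limit. Under the conditions of Theorem \ref{thm:const},
\begin{equation}\label{main}
\inf_{\hat\theta}\sup_{L,\sigma}\E|\hat\theta-\theta|
=\Big(\frac{\pi^2}{8}+o(1)\Big)\frac{r}{\sqrt{np}\,\log^2r}.
\end{equation}
The ratio $p/n$ may tend to zero, to a constant or to infinity. Theorem \ref{thm:rate} gives the non-asymptotic rate across spikiness regimes, and Theorem \ref{thm:sparse} extends it to an unknown sparse residual.

The closest earlier work concerns the residual variance $\sigma^2$. Kritchman and Nadler (2008) and Passemier et al. (2017) correct the bias of the principal component estimator for a fixed number of detectable factors. Gavish and Donoho (2014) and Ke et al. (2023) match sample eigenvalue quantiles to those of pure noise; $r$ factors can displace such a quantile by $r$ positions. El Karoui (2008), Ledoit and Wolf (2015) and Kong and Valiant (2017) estimate a bounded population spectrum consistently as a whole. Farn\`e (2026) studies the related question of whether a further factor is needed. To our knowledge, neither the rate nor the constant in (\ref{main}) was known.

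Our methods have several sources. Contour integrals of the sample resolvent were used to estimate population eigenvalues by Mestre (2008), and we analyze them with the Gaussian tools described in Pastur and Shcherbina (2011). Logarithmic gains from approximation theory, with lower bounds from moment matching, go back to Lepski et al. (1999) and Cai and Low (2011); see Polyanskiy and Wu (2019) for complex-analytic versions. Our problem is a spectral counterpart of location estimation under one-sided contamination (Carpentier et al., 2021; see also Kotekal and Gao, 2024). The new ingredients are a matching extremal function and extremal prior, a resolvent estimate which is uniform in $p/n$ and in the latent eigenvalues, and a reduction of the many-factor lower bound to a one-factor computation.

Section \ref{sec:core} defines the estimator and states the results for a spherical residual. Section \ref{sec:sparse} treats sparse residuals, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

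\section{Explained variance and weak factors: the CORE approach}\label{sec:core}

\subsection{The model}

We observe independent vectors $x_1,\ldots,x_n\sim\mathcal N(0,\Sigma)$ and set
\[
\Sigma_n=\frac1n\sum_{i=1}^nx_ix_i',\qquad N=\min(n,p),\qquad\gamma=\frac pn .
\]
The nonzero eigenvalues of $\Sigma_n$ are $\ell_1\ge\cdots\ge\ell_N$. The spectral, Frobenius and element-wise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_{Fro}$ and $\|\cdot\|_\infty$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. For a class $\mathcal P$ of pairs $(L,S)$, the minimax risk is
\[
\mathcal R(\mathcal P)=\inf_{\hat\theta}\sup_{\mathcal P}\E|\hat\theta-\theta|.
\]
Randomized estimators are allowed. By Jensen's inequality this does not change $\mathcal R$.

\begin{Def}
$\mathcal P_0(r,\lambda)$ consists of the pairs $(L,\sigma^2I_p)$ with $\sigma>0$, $L\succeq0$, $\rank L\le r$ and $\|L\|_2\le\lambda\sigma^2$. The minimax risk for the residual variance, with unrestricted latent eigenvalues, is
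\[
\mathcal V(r)=\inf_{\hat\sigma^2}\sup_{\mathcal P_0(r,\infty)}\E\min\{1,|\hat\sigma^2/\sigma^2-1|\}.
\]
\end{Def}

\begin{Ass}\label{a:size}
$r\ge1$ and $r+\log(np)\le c_0N$, where $c_0>0$ is a sufficiently small absolute constant.
\end{Ass}

\begin{Ass}\label{a:spike}
$\sqrt{p/n}\le\lambda\le p$.
\end{Ass}

The choice $\lambda=p^\alpha$ corresponds to the intermediate spikiness of Farn\`e and Montanari (2020), but here it is only an upper bound. The first inequality of Assumption \ref{a:spike} says that the class reaches the detection threshold. It does not require any factor to be detectable.

\subsection{Estimating the population resolvent}

Suppose for now that the residual covariance is close to $I_p$. Let $t_1\ge\cdots\ge t_p$ be the eigenvalues of $\Sigma$, and define
\[
\zeta_j=\frac{t_j-1}{\sqrt\gamma},\qquad s(w)=\sum_{j=1}^p\frac1{w-\zeta_j},\qquad
m(z)=\frac1n\Big(\sum_{i=1}^N\frac1{\ell_i-z}-\frac{n-N}{z}\Big).
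\]
On the $\zeta$ scale the detection threshold is $1$.

Let $\mathcal D=\{w:|w|>1,\ \im w>0\}$. For $w\in\mathcal D$ put $u=u(w)=1+\sqrt\gamma\,w$, and consider the solutions of
\begin{equation}\label{root}
m(z)=-1/u,\qquad|z-\ell_N|\le C_0\sqrt\gamma .
\end{equation}
They are roots of a polynomial. Let $\hat z(w)$ be the one with the largest imaginary part, breaking ties by the real part. If there is none, let $\hat z(w)=\ell_N$. Inverting the Mar\v cenko--Pastur equation suggests
\[
\hat s(w)=\sqrt{np}\;\frac{\hat z(w)-(1-\gamma)u}{u^2},\qquad\hat s(\bar w)=\overline{\hat s(w)} .
\]

\begin{prop}\label{prop}
For every compact $\mathcal W\subset\mathcal D$ there are $\varepsilon,C_0,C>0$, depending only on $\mathcal W$, with the following property. Suppose that $\Sigma=I_p+\Delta+L$, where $\|\Delta\|_2\le\varepsilon\min(1,\sqrt\gamma)$, $L\succeq0$, $\rank L\le r$ and $1\le r\le\varepsilon N$. Then
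\[
\E\sup_{w\in\mathcal W}|\hat s(w)-s(w)|^2\le C .
\]
\end{prop}

Thus a sum of $p$ terms is estimated with bounded error, however the latent eigenvalues are placed.

\subsection{CORE estimator}

Fix $\rho\in(0,1)$ and an integer $k\ge1$ with $\rho^{2k}\le1-\rho$. For $\tau\ge1$ define
\[
f_\tau(y)=1-\cos\big(\tau\artanh\sqrt y\big),\qquad
\psi(\zeta)=\frac{\rho^2\zeta}{1+(\rho\zeta)^{2k}},\qquad\varphi_\tau=f_\tau\circ\psi .
\]
The function $f_\tau$ is even in $\sqrt y$, hence holomorphic in the unit disc. Since $|\im\artanh|<\pi/4$ there, $|f_\tau|\le2e^{\pi\tau/4}$. Moreover, $0\le f_\tau\le2$ on $[0,1)$ and $f_\tau'(0)=\tau^2/2$.

These three properties explain (\ref{main}). In $\sum_j\varphi_\tau(\zeta_j)$ the factors contribute between $0$ and $2r$. An error in the residual variance moves the other $p-r$ terms with slope about $\tau^2/2$. The sampling error is of order $e^{\pi\tau/4}$, so $\tau$ can be almost as large as $(4/\pi)\log r$. The map $\psi$ brings large latent eigenvalues into the disc.

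We have $|\psi|\le\rho$ on $\mathcal B=\{|\zeta|\le1\}\cup\mathbb R$, and $\psi(\infty)=0$. Therefore $\mathcal K=\{|\psi|\ge1\}$, poles included, is compact and disjoint from $\mathcal B$. Fix $\eta\in(0,1/4]$ such that
\[
3\eta\le\operatorname{dist}(\mathcal K,\mathcal B),\qquad
\frac{\psi(h)}{1+\psi(h)}\ge\rho^3h\quad(0\le h\le2\eta).
\]
Fix a cycle $\mathcal C$ in $\{\eta<\operatorname{dist}(\cdot,\mathcal K)<2\eta\}$ which winds once around the points within distance $\eta$ of $\mathcal K$, and zero times around the points at distance at least $2\eta$. We use Proposition \ref{prop} with $\mathcal W=\mathcal D\cap(\mathcal C\cup\overline{\mathcal C})$, where the bar denotes conjugation.

If $\varphi$ is holomorphic outside $\mathcal K$ and vanishes at infinity, Cauchy's formula gives
\begin{equation}\label{cauchy}
\sum_{j=1}^p\varphi(\zeta_j-b)=-\frac1{2\pi\mathrm i}\oint_{\mathcal C}\varphi(w-b)s(w)\,dw,\qquad-\eta\le b\le\eta .
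\end{equation}
Let $H_\tau(b)$ be this quantity for $\varphi=\varphi_\tau$. Let $\hat H_\tau(b)$ be the real part of the right side with $\hat s$ in place of $s$. For $\kappa\ge0$ set
\[
\hat b(\tau,\kappa)=\sup\{b\in[-\eta,\eta]:\hat H_\tau(b)\ge-\kappa\},
\]
with value $-\eta$ if the set is empty. The estimator is computed as follows.

\begin{enumerate}
\item Reserve $n_1=\lceil\rho n\rceil$ observations. From the others, compute the sample covariance matrix of the first $\lceil c_1N\rceil$ variables, where $c_1$ is a small constant depending on $\rho$ and $k$. Let $\tilde\sigma^2$ be its smallest eigenvalue.
\item Divide the reserved observations by $\tilde\sigma$. From them, with $n_1$ and $\gamma_1=p/n_1$ in place of $n$ and $\gamma$, compute
\begin{equation}\label{adapt}
\hat\beta=\min_{\tau=1,\ldots,\lceil\log p\rceil}\hat b(\tau,e^{\pi\tau/2}).
\end{equation}
\item Set $\hat\sigma^2=\tilde\sigma^2(1+\sqrt{\gamma_1}\hat\beta)$. Let $\hat\theta$ be the projection of $1-p\hat\sigma^2/\tr\Sigma_n$ onto $[0,1]$.
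\end{enumerate}
CORE is this estimator with $\rho=1/2$ and $k=1$. It depends on neither $r$ nor $\lambda$. Define
\[
R_1=\frac{r}{\sqrt{np}\,\log^2(er)},\qquad
R_2=\frac1{\sqrt n}\min\Big\{\frac{\sqrt r\,\lambda}{p},\sqrt{\frac\lambda p}\Big\}.
\]

\begin{thm}\label{thm:rate}
Under Assumption \ref{a:size}, $\mathcal V(r)\asymp R_1$. If Assumption \ref{a:spike} also holds, then
\[
\mathcal R(\mathcal P_0(r,\lambda))\asymp R_1+R_2 .
\]
The constants are absolute, and CORE attains both upper bounds.
\end{thm}

The term $R_1$ is the cost of separating weak factors from noise. The term $R_2$ is the ordinary sampling error in the variance of strong factors.

\begin{coroll}\label{cor:prop}
Under Assumptions \ref{a:size} and \ref{a:spike}, if $r\asymp n\asymp p$, then $\mathcal R(\mathcal P_0(r,\lambda))\asymp1/\log^2p$.
\end{coroll}

Indeed $R_2\le n^{-1/2}$. Hence, with a proportional number of factors, $\theta$ can be estimated uniformly consistently, but not at any polynomial rate.

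\subsection{A re-centred CORE estimator and the exact constant}

The bias of $\hat b$ has a known sign, so a known bound $r$ allows us to halve it. For $\rho$ close to $1$, replace (\ref{adapt}) by
\begin{equation}\label{centred}
\hat\beta=\hat b(\tau,0)-\frac{2r}{(p-r)\rho^3\tau^2},\qquad\tau=\frac{4\rho}{\pi}\log r .
\end{equation}

\begin{thm}\label{thm:const}
Suppose that $r\to\infty$ and $r+\log(np)=o(N)$. Then
\[
\mathcal V(r)=\Big(\frac{\pi^2}8+o(1)\Big)\frac r{\sqrt{np}\,\log^2r}.
\]
The same formula holds for $\mathcal R(\mathcal P_0(r,\lambda))$ if $\lambda\ge\sqrt{p/n}$ and $\lambda=o(\sqrt{rp}/\log^2r)$. In both cases the estimator based on (\ref{centred}) is asymptotically within a factor $\rho^{-7}$ of the minimax risk.
\end{thm}

The conditions on $\lambda$ always hold for $\lambda=p^{1/2}$. If $p\le n$, they hold for $\lambda=p^\alpha$ with any $\alpha\in[0,1/2]$.

For comparison, POET with $r$ factors reports $\sum_{i\le r}\ell_i/\sum_{i\le N}\ell_i$, which is never below $r/N$. Letting $L\to0$ shows that its maximum risk is at least $r/N$. In the setting of Theorem \ref{thm:const} this exceeds the minimax risk by a factor of at least $(8/\pi^2+o(1))\sqrt{\max(n,p)/N}\,\log^2r$.

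\section{Unknown sparse residual covariance}\label{sec:sparse}

When $S$ is unknown, an incoherence condition is needed to identify $\theta$ (Chandrasekaran et al., 2011).

\begin{Def}
$\mathcal P_1=\mathcal P_1(r,\lambda,d,\mu,M)$ consists of the pairs $(L,S)$ such that:
\begin{enumerate}
\item $L\succeq0$, $\rank L\le r$, $\|L\|_2\le\lambda$ and $\|L\|_\infty\le M$;
\item the orthogonal projector onto the range of $L$ has diagonal entries at most $\mu/p$;
\item $S$ has at most $d$ nonzero entries per row, and $M^{-1}I_p\preceq S\preceq MI_p$.
\end{enumerate}
\end{Def}

\begin{thm}\label{thm:sparse}
Fix $M\ge2$ and $0<\delta<1/2$. There is $c>0$ such that the following holds. Suppose that $p\ge1/c$, $r,d\ge1$, $\mu\ge2r$, Assumption \ref{a:spike} holds, and
\begin{equation}\label{sparsecond}
d\mu\sqrt{\log(np)}\le\min(c\sqrt n,\,p^\delta).
\end{equation}
Then $\mathcal R(\mathcal P_1)\asymp R_1+R_2$, with constants depending only on $M$ and $\delta$.
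\end{thm}

If $\mu\lesssim\log p$ and $n$ is polynomial in $p$, condition (\ref{sparsecond}) allows a maximum degree $d=p^{\delta'}$ for any $\delta'<1/2$, provided that $n\gg d^2\log^3p$. The nonzero entries of $S$ may be arbitrarily small. Hence neither the rank nor the sparsity pattern has to be recoverable, and ignorance of $S$ costs only a constant factor.

\section{Conclusions}\label{sec:concl}

The explained proportion can be estimated more accurately than the detection threshold suggests. The gain is of order $\log^2r$, and for a spherical residual the minimax constant is $\pi^2/8$. The additional information lies in the shape of the bulk of the sample spectrum.

The results have limits. They assume Gaussian observations and a number of factors below a small fraction of $\min(n,p)$. For sparse residuals we obtain the rate but not the constant, and our preliminary estimate of $S$ solves a non-convex problem. Finally, the gain is asymptotic in $r$. We have not optimized the tuning constants or studied performance at moderate sample sizes.

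\appendix
\section{Proofs}

We use the following bound of Davidson and Szarek (2001). For an $a\times b$ standard Gaussian matrix with $b\le a$, all singular values lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

\subsection{Proof of Proposition \ref{prop}}

We take $\varepsilon\le1/2$ as small as needed, so that $N\ge1/\varepsilon$ is large. Put $K=(1+\gamma)/\sqrt\gamma$, and note that
\begin{equation}\label{NK}
NK\asymp n\sqrt\gamma .
\end{equation}
By Weyl's inequalities, all $t_j$ are positive, and $|t_j-1|\le\varepsilon\min(1,\sqrt\gamma)$ for $j>r$. After diagonalizing $\Sigma$, the $\ell_i$ are the nonzero eigenvalues of
\[
\Gamma=\frac1n\sum_{j=1}^pt_jg_jg_j',\qquad g_j\sim\mathcal N(0,I_n)\text{ independent},
\]
and $m(z)=n^{-1}\tr(\Gamma-z)^{-1}$.

\paragraph{Step 1: location of the bulk.}
Let $z_0=1+n^{-1}\sum_{j>r}t_j$ and $Y=\gamma^{-1/2}\max_{r<i\le N}|\ell_i-z_0|$. We claim that, for an absolute constant $C_1$,
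\begin{equation}\label{Y}
P(Y>C_1a)\le2e^{-aN},\qquad a\ge1 .
\end{equation}
If $\gamma<1$, each ratio $\ell_i/t_i$ lies between the extreme eigenvalues of the sample covariance matrix of $n$ standard Gaussian vectors. The claim follows from the singular value bound and $|z_0-1|\le2\gamma$.

If $\gamma\ge1$, let $\Gamma_0$ be the part of $\Gamma$ with $j>r$. Its mean is $(z_0-1)I_n$. Bernstein's inequality on a $1/4$-net of the sphere gives $\|\Gamma_0-\E\Gamma_0\|_2\lesssim\sqrt{\gamma a}+a$ with probability at least $1-2e^{-an}$. By interlacing, the $\ell_i$ with $i>r$ lie between the extreme eigenvalues of $\Gamma_0$. This proves (\ref{Y}).

\paragraph{Step 2: the deterministic map.}
For $\im v>0$ define
\[
Z(v)=v+\frac1n\sum_j\frac{vt_j}{v-t_j},\qquad\Upsilon(v)=\frac1n\sum_j\frac{t_j^2}{|v-t_j|^2}.
\]
Direct computation gives, with $u=u(w)$,
\begin{gather}
s(w)=\sqrt{np}\,\{Z(u)-(1-\gamma)u\}/u^2,\qquad\im Z(v)=\{1-\Upsilon(v)\}\im v,\label{Zs}\\
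Z(v)-Z(u)=(v-u)\Big\{1-\frac1n\sum_j\frac{t_j^2}{(v-t_j)(u-t_j)}\Big\}.\label{Zdiff}
\end{gather}
In Steps 2--4, $w$ ranges over an arbitrary fixed compact subset of $\mathcal D$, on which constants may depend. Then $|u|\asymp1+\sqrt\gamma$. For every $t>0$,
\[
\Big|\frac{ut}{u-t}\Big|=\Big|\frac1t-\frac1u\Big|^{-1}\le\frac{|u|^2}{\im u}\lesssim K .
\]
Using (\ref{NK}) and $r\le\varepsilon N$, we get
\begin{equation}\label{jouk}
y(w):=\frac{Z(u)-z_0}{\sqrt\gamma}
=w+\frac1p\sum_{j>r}\frac{t_j^2}{w-\zeta_j}+O\Big(\frac{rK}{n\sqrt\gamma}\Big)=w+\frac1w+O(\varepsilon).
\end{equation}
The map $w+1/w$ sends $\mathcal D$ conformally onto the upper half-plane. Hence $z=Z(u)$ satisfies, for some $c>0$,
\begin{equation}\label{zfacts}
\im z\asymp\sqrt\gamma,\qquad|z-z_0|\lesssim\sqrt\gamma,\qquad|z|\lesssim1+\gamma,\qquad\Upsilon(u)\le1-c .
\end{equation}

\paragraph{Step 3: the variance of $m=m(z)$.}
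Let $G=(\Gamma-z)^{-1}$ and $q_j=t_jg_j'Gg_j/n$. Since $\ell/|\ell-z|\le|z|/\im z\lesssim K$ for $\ell\ge0$, the spectral decomposition of $\Gamma$ gives
\begin{equation}\label{q}
\sum_jq_j=n(1+zm),\qquad\sum_j|q_j|\lesssim NK,\qquad\frac{t_j\|Gg_j\|^2}n=\frac{\im q_j}{\im z}.
\end{equation}
For $j\le r$ let $\Gamma_j=\Gamma-t_jg_jg_j'/n$ and $\xi_j=g_j'(\Gamma_j-z)^{-1}g_j/n$. By interlacing, the eigenvalues of $\Gamma_j$ with indices $r+1,\ldots,N-1$ are within $Y\sqrt\gamma$ of $z_0$. The corresponding eigenvectors are independent of $g_j$. Hence
\[
\im\xi_j\gtrsim\frac{\chi^2_{N-r-1}}{n\sqrt\gamma\,(1+Y)^2}
\]
for a chi-square variable with $N-r-1$ degrees of freedom. By (\ref{Y}) and the Cauchy--Schwarz inequality, $\E(\im\xi_j)^{-4}\lesssim K^4$.

The Sherman--Morrison formula gives $Gg_j=(\Gamma_j-z)^{-1}g_j/(1+t_j\xi_j)$. Since $|1+t_j\xi_j|\ge t_j\im\xi_j$,
\begin{equation}\label{spike}
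|q_j|\le\frac{\|g_j\|^2}{n\im z\,\im\xi_j},\qquad
\frac{t_j^2\|Gg_j\|^2}n\le\frac1{\im z\,\im\xi_j}\qquad(j\le r).
\end{equation}
The gradient of $m$ with respect to $g_j$ is $-2t_jG^2g_j/n^2$. Let $\bar m=\E m$. We apply the Gaussian Poincar\'e inequality, using (\ref{q}) and $t_j\le2$ for $j>r$, and (\ref{spike}) for $j\le r$:
\begin{equation}\label{var}
\E|m-\bar m|^2\le\frac4{n^3(\im z)^2}\sum_j\E\frac{t_j^2\|Gg_j\|^2}n
\lesssim\frac{(N+r)K}{n^3\gamma^{3/2}}\lesssim\frac1{n^2\gamma}.
\end{equation}

\paragraph{Step 4: the mean of $m$.}
Put $v=-1/\bar m$ and $c_j=(t_j^{-1}+\bar m)^{-1}=vt_j/(v-t_j)$. We have
\[
\im\bar m\gtrsim1/K,\qquad\im v\ge\im z,\qquad|v|\lesssim1+\sqrt\gamma .
\]
The first inequality follows from (\ref{Y}) and (\ref{zfacts}). The second follows from $|\bar m|^2\le\im\bar m/\im z$, which is Jensen's inequality. The third follows from the first if $\gamma$ is bounded below. If $\gamma$ is small, (\ref{q}) gives $|1+z\bar m|\le C\sqrt\gamma\le1/2$, and so $|v|\le2|z|\lesssim1$.

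Let $J=1+\gamma^{-1/2}$. For $j>r$ we have $|c_j|\le2+4/\im v\lesssim J$. For $j\le r$ we have $|c_j|\le1/\im\bar m\lesssim K$. If $\gamma\le1$, then $K\asymp J$. If $\gamma>1$, then (\ref{spike}) gives $\E|q_j|^2\lesssim1$ for $j\le r$. In both cases, by (\ref{q}),
\begin{equation}\label{cq}
\E\Big(\sum_j|c_jq_j|\Big)^2\lesssim(JNK)^2 .
\end{equation}
Gaussian integration by parts in $g_j$ yields
\[
\E q_j/t_j=\bar m-\E(mq_j)-n^{-2}t_j\E(g_j'G^2g_j).
\]
Add $\bar m\E q_j$ to both sides, multiply by $c_j$ and sum over $j$. Using (\ref{q}), (\ref{var}) and (\ref{cq}), we obtain
\[
\Big|n(1+z\bar m)-\bar m\sum_jc_j\Big|
\le\E\Big[\Big(|m-\bar m|+\frac1{n\im z}\Big)\sum_j|c_jq_j|\Big]\lesssim J .
\]
The left side equals $n|z-Z(v)|/|v|$. Therefore
\[
|Z(u)-Z(v)|\lesssim J(1+\sqrt\gamma)/n\asymp\sqrt\gamma/N .
\]
For large $N$ this implies $\im Z(v)>0$, so $\Upsilon(v)<1$ by (\ref{Zs}). By Cauchy--Schwarz and (\ref{zfacts}), the brace in (\ref{Zdiff}) has modulus at least $1-\sqrt{1-c}$. Thus $|v-u|\lesssim\sqrt\gamma/N$, and $|\bar m+1/u|\lesssim1/(NK)$. Together with (\ref{var}), this shows that the holomorphic function
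\[
\mathcal E(w)=K\{m(Z(u(w)))+1/u(w)\}
\]
satisfies $\E|\mathcal E(w)|^2\lesssim N^{-2}$.

\paragraph{Step 5: inversion.}
Set $C_0=C_1+1+\max_{\mathcal W}|w+1/w|$, $c_2=\min_{\mathcal W}\im(w+1/w)$ and
\[
\mathcal Y=\{y:|y|\le C_0+C_1,\ \im y\ge c_2/2\}.
\]
Let $\mathcal W'\subset\mathcal D$ be a compact neighbourhood of the preimage of $\mathcal Y$ under $w+1/w$. This preimage contains $\mathcal W$. Apply Steps 2--4 on a compact neighbourhood of $\mathcal W'$. For small $\varepsilon$, (\ref{jouk}) and Rouch\'e's theorem give $\mathcal Y\subset y(\mathcal W')$, and Cauchy's estimates show that $y$ is Lipschitz on $\mathcal W'$. By the mean value inequality, $\Xi_0=N\sup_{\mathcal W'}|\mathcal E|$ satisfies $\E\Xi_0^2\lesssim1$.

For $w\in\mathcal W$ and $w'\in\mathcal W'$, the point $Z(u(w'))$ solves $m(z)=-1/u(w)$ if and only if
\begin{equation}\label{rouche}
K\{1/u(w)-1/u(w')\}+\mathcal E(w')=0 .
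\end{equation}
The first term has modulus $\asymp|w-w'|$. So every solution satisfies $|w-w'|\lesssim\Xi_0/N$.

Consider the event $\mathcal A=\{Y\le C_1,\ \Xi_0\le c_3N\}$, with $c_3$ small. On $\mathcal A$, Rouch\'e's theorem on a small fixed circle around $w$ provides a solution $w'$ of (\ref{rouche}). It satisfies $|y(w')-w-1/w|\le\min(1,c_2/2)$. Hence (\ref{root}) has a solution with imaginary part at least $c_2\sqrt\gamma/2$. It follows that $(\hat z(w)-z_0)/\sqrt\gamma\in\mathcal Y$, so $\hat z(w)$ itself comes from a solution of (\ref{rouche}) in $\mathcal W'$. Therefore
\[
|\hat z(w)-Z(u)|\lesssim\sqrt\gamma\,\Xi_0/N\qquad\text{on }\mathcal A .
\]
Outside $\mathcal A$ we still have $|\hat z(w)-Z(u)|\lesssim\sqrt\gamma(1+Y)$. By (\ref{Y}) and Chebyshev's inequality, $\E[(1+Y)^2\mathbf 1_{\mathcal A^c}]\lesssim N^{-2}$. Finally, (\ref{Zs}) gives
\[
|\hat s(w)-s(w)|=\frac{\sqrt{np}}{|u|^2}|\hat z(w)-Z(u)|\lesssim\frac N{\sqrt\gamma}|\hat z(w)-Z(u)| .
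\]
All bounds are uniform in $w\in\mathcal W$, which proves the Proposition. \hfill$\square$

\subsection{Proof of the upper bounds in Theorems \ref{thm:rate} and \ref{thm:const}}

Constants may depend on $\rho$ and $k$. Decrease the $\varepsilon$ of Proposition \ref{prop} so that $\varepsilon\le\min(\eta/2,1-\rho)$.

\paragraph{The preliminary estimate.}
Let $p_0=\lceil c_1N\rceil$. Once $c_1$ is fixed, a small enough $c_0$ ensures that $r<p_0$, $\log(np)\le p_0/2$ and $r\le\varepsilon\min(n_1,p)$. In Theorem \ref{thm:const} these inequalities hold eventually.

Since $r<p_0$, the leading $p_0\times p_0$ block of $\Sigma$ has smallest eigenvalue $\sigma^2$. By the singular value bound,
\[
|\tilde\sigma/\sigma-1|\le2\sqrt{p_0/(n-n_1)}
\]
outside an event of probability at most $2e^{-p_0/2}\le2/(np)$. Both losses are bounded by one, so this event is negligible. On its complement, for $c_1$ small,
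\[
\sigma^2/\tilde\sigma^2=1+\sqrt{\gamma_1}\beta\qquad\text{with}\qquad\sqrt{\gamma_1}|\beta|\le\varepsilon\min(1,\sqrt{\gamma_1}).
\]
Condition on such a value of $\tilde\sigma$. Proposition \ref{prop} applies to the rescaled observations, for which $\zeta_j=\beta$ if $j>r$ and $\zeta_j\ge\beta$ if $j\le r$. By (\ref{cauchy}), there is one random variable $\Xi$ with $\E\Xi^2\lesssim1$ such that
\[
D_\tau:=\sup_{|b|\le\eta}|\hat H_\tau(b)-H_\tau(b)|\le\Xi e^{\pi\tau/4}\qquad\text{for all }\tau\ge1 .
\]

\paragraph{A deterministic inequality.}
For $0\le y<1$,
\[
f_\tau(-y)=1-\cosh(\tau\arctan\sqrt y)\le-\frac{\tau^2y}{2(1+y)} .
\]
Also $f_\tau(y)\ge\tau^2y/3$ for $0\le y\le1/(4\tau^2)$. Consequently $\varphi_\tau\le2$ on $\mathbb R$, $\varphi_\tau\ge0$ on $[0,\infty)$, and
\[
\varphi_\tau(-h)\le-\rho^3\tau^2h/2\quad(0\le h\le2\eta),\qquad
\varphi_\tau(h)\ge\rho^3\tau^2h/3\quad(0\le h\le\eta/\tau^2).
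\]
Write $A=(p-r)\rho^3\tau^2$. We claim that
\begin{equation}\label{key}
-\frac{C(D_\tau-\kappa)_+}p\le\hat b(\tau,\kappa)-\beta\le\frac{2(2r+\kappa+D_\tau)}A .
\end{equation}
If $b>\beta$ and $\hat H_\tau(b)\ge-\kappa$, then $-\kappa-D_\tau\le H_\tau(b)\le2r-A(b-\beta)/2$. This gives the right inequality.

For the left inequality, put $h=3(D_\tau-\kappa)_+/A$. If $h\le\eta/(2\tau^2)$, then $\beta-h\ge-\eta$ and $H_\tau(\beta-h)\ge(D_\tau-\kappa)_+$. Hence $\hat H_\tau(\beta-h)\ge-\kappa$, and $\hat b\ge\beta-h$. Otherwise $(D_\tau-\kappa)_+\gtrsim p$, and the trivial bound $\hat b-\beta\ge-2\eta$ suffices.

\paragraph{The residual variance.}
For (\ref{adapt}), note that $(D_\tau-e^{\pi\tau/2})_+\le\Xi^2/4$ for every $\tau$. Use the left side of (\ref{key}) for all $\tau$, and the right side for $\tau=\max\{1,\lfloor(2/\pi)\log r\rfloor\}$. This gives
\[
\E|\hat\beta-\beta|\lesssim\frac r{p\log^2(er)} .
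\]
For (\ref{centred}) we have $D_\tau\le\Xi r^\rho$, so (\ref{key}) gives
\[
\E|\hat\beta-\beta|\le\frac{2r}A+\frac{Cr^\rho}p=\Big(\frac{\pi^2}{8\rho^5}+o(1)\Big)\frac r{p\log^2r}.
\]
In both cases
\[
|\hat\sigma^2/\sigma^2-1|\le\frac{\sqrt{\gamma_1}}{1-\varepsilon}|\hat\beta-\beta|\le\rho^{-3/2}\sqrt{p/n}\,|\hat\beta-\beta| .
\]
This proves the claims on the residual variance. The constant $\pi^2/8$ follows by letting $\rho\uparrow1$.

\paragraph{The explained proportion.}
Let $\hat V$ be any estimate of $\tr S$, and let $\hat\theta$ be the projection of $1-\hat V/\tr\Sigma_n$ onto $[0,1]$. Then $(1-\hat\theta)\tr\Sigma_n$ is the projection of $\hat V$ onto $[0,\tr\Sigma_n]$. It differs from $\tr S$ by at most $|\hat V-\tr S|+|\tr\Sigma_n-\tr\Sigma|$. Hence
\begin{equation}\label{ratio}
|\hat\theta-\theta|\le\frac{|\hat V-\tr S|+2|\tr\Sigma_n-\tr\Sigma|}{\tr\Sigma}.
\end{equation}
The variance of $\tr\Sigma_n$ is $2\|\Sigma\|_{Fro}^2/n$, and $\|L\|_{Fro}^2\le\min(r\|L\|_2^2,\|L\|_2\tr L)$. On both $\mathcal P_0(r,\lambda)$ and $\mathcal P_1$ it follows that
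\begin{equation}\label{trace}
\frac{\E|\tr\Sigma_n-\tr\Sigma|}{\tr\Sigma}\lesssim\frac1{\sqrt{np}}+R_2 .
\end{equation}
The right side is $O(R_1+R_2)$, and it is $o(R_1)$ under the conditions of Theorem \ref{thm:const}. Taking $\hat V=p\hat\sigma^2$ completes the proof. \hfill$\square$

\subsection{Proof of the lower bounds in Theorems \ref{thm:rate}, \ref{thm:const} and \ref{thm:sparse}}

Fix $\rho\in(0,1)$ and let $\tau=(4/\pi)\log r$. We first let $r\to\infty$. All $o(1)$ terms are uniform over the $n,p$ for which $r/N$ is below a small constant depending on $\rho$.

Define a signed measure on $[0,\rho)$, with $\delta_a$ the unit mass at $a$, by
\[
\omega=\frac8{\pi^2}\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}\,\delta_{\rho\tanh^2(j\pi/\tau)} .
\]
Its positive and negative parts $\omega^+$ and $\omega^-$ have masses $1$ and $1/3$. The weights are modelled on the interpolation formulas behind Bernstein's inequality (Boas, 1954). Write $\omega_k=\int\zeta^k\,d\omega$.

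\begin{Lemma}\label{lem:mom}
Uniformly in $k\ge1$,
\[
\omega_k=\rho^k\Big\{\frac4{\tau^2}\mathbf 1(k=1)+O\Big(\frac1{r\tau}\Big)\Big\}.
\]
\end{Lemma}

\noindent\emph{Proof.}
Integrate $\tanh^{2k}(y)/(y^2\sin\tau y)$ around the strip $|\im y|\le\pi/4$, in which $|\tanh y|\le1$. Vertical sides placed midway between zeros of $\sin\tau y$ contribute nothing in the limit. On the horizontal sides $|\sin\tau y|\ge\sinh(\pi\tau/4)\gtrsim r$, so the residues sum to $O(1/r)$. The residue at $0$ is $\mathbf 1(k=1)/\tau$. The residues at $j\pi/\tau$, $j\ne0$, add up to $-\tau\omega_k/(4\rho^k)$. \hfill$\square$

\paragraph{Two priors.}
Under the prior $\Pi_\pm$, let $\{\zeta_j\}$ be a Poisson process with intensity $\rho r\omega^\pm$. Let the $a_j$ be independent and uniform on $\{\pm p^{-1/2}\}^p$, and set
\[
L=\sqrt\gamma\sum_j\zeta_ja_ja_j' .
\]
Let $\chi$ have the law of $\chi_n^2/n$, and put $\tilde\chi=\chi\mathbf 1(\chi\le\rho^{-1/2})$. The residual variances are
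\[
\sigma_+^2=1,\qquad\sigma_-^2=1+\upsilon,\qquad\text{where}\quad\upsilon=D\,\E\tilde\chi,\quad D=\frac{\rho r\omega_1}{\sqrt{np}} .
\]
We have $\E\tilde\chi=1-o(1)$, and Lemma \ref{lem:mom} gives
\begin{equation}\label{D}
D=\Big(\frac{\rho^2\pi^2}4+o(1)\Big)\frac r{\sqrt{np}\,\log^2r}.
\end{equation}

With probability $1-o(1)$ the process has at most $r$ points. Given this, the singular values of the matrix with columns $a_j$ lie within $C\sqrt{r/p}$ of $1$ with probability at least $1-2e^{-r}$ (Vershynin, 2018, Theorem 4.6.1). In that case $\|L\|_2\le\sqrt\gamma$, $\|L\|_\infty\le1$, and the projector onto the range of $L$ has diagonal entries at most $2r/p$. Thus both priors give probability $1-o(1)$ to $\mathcal P_0(r,\lambda)$ and to $\mathcal P_1$.

\begin{Lemma}\label{lem:tv}
The marginal laws of the sample under $\Pi_+$ and $\Pi_-$ are at total variation distance $o(1)$.
\end{Lemma}

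\noindent\emph{Proof.}
The $p\times n$ data matrix can be written as
\[
X=\sigma_\pm X_0+\sum_j(\sqrt{np}\,\zeta_j\chi_j)^{1/2}a_jb_j' .
\]
Here $X_0$ is standard Gaussian with law $Q$, the $b_j$ are uniform on the unit sphere of $\mathbb R^n$, and the $\chi_j$ are copies of $\chi$, all independent. Replacing each $\chi_j$ by its truncation $\tilde\chi_j$ changes either law by at most $rP(\chi>\rho^{-1/2})\le re^{-cn}=o(1)$. A related conditioning is used by Perry et al. (2018).

After truncation the two laws are convolutions $Q*A_\pm$. The law $A_+$ is compound Poisson. The law $A_-$ is a compound Poisson law convolved with Gaussian noise of variance $\upsilon$. Both are infinitely divisible; let $A_\pm^{1/T}$ be their $T$-th convolution roots. Convolution does not increase total variation. Replacing the $T$ roots one at a time therefore gives
\begin{equation}\label{hybrid}
\TV(Q*A_+,Q*A_-)\le T\cdot\TV(Q*A_+^{1/T},Q*A_-^{1/T}).
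\end{equation}

Now consider a single factor. For $0\le\zeta<1$, the $Q$-density of $X_0+(\sqrt{np}\,\zeta)^{1/2}ab'$ is
\[
\sum_{k\ge0}\zeta^kh_k(X),\qquad h_k(X)=\frac{(np)^{k/2}}{(2k)!}\,\E_{a,b}\,\mathrm{He}_{2k}(a'Xb).
\]
This follows from the generating function of the Hermite polynomials $\mathrm{He}_l$; the odd terms vanish by symmetry. The $h_k$ are orthogonal in $L^2(Q)$. If $\tilde a,\tilde b$ are independent copies of $a,b$, then
\begin{equation}\label{hk}
\|h_k\|_{L^2(Q)}^2=\frac{(np)^k}{(2k)!}\,\E(a'\tilde a)^{2k}\,\E(b'\tilde b)^{2k}\le\frac{\{(2k-1)!!\}^2}{(2k)!}\le1 .
\end{equation}
Moreover, $h_0=1$ and $h_1=(\|X\|_{Fro}^2-np)/(2\sqrt{np})$. As $t\to0$, the $Q$-density of $\sqrt{1+t}\,X_0$ is $1+t\sqrt{np}\,h_1+o(t)$ in $L^1(Q)$.

Let $T\to\infty$ with $n,p,r$ fixed. Under $A_\pm^{1/T}$, two or more jumps have probability $O(T^{-2})$. Hence $T$ times the difference of the two densities on the right of (\ref{hybrid}) converges in $L^1(Q)$ to
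\[
\rho r\sum_{k\ge1}\omega_k\,\E(\tilde\chi^k)\,h_k-\upsilon\sqrt{np}\,h_1 .
\]
The coefficient of $h_1$ is zero by the choice of $\upsilon$. Since $\E\tilde\chi^k\le\rho^{-k/2}$, (\ref{hk}) and Lemma \ref{lem:mom} give
\[
2\,\TV(Q*A_+,Q*A_-)\le r\Big(\sum_{k\ge2}\omega_k^2\rho^{-k}\Big)^{1/2}\lesssim\frac1{\tau\sqrt{1-\rho}}=o(1).
\]
This proves the Lemma. \hfill$\square$

\paragraph{From the priors to the risk.}
Suppose that, with prior probability $1-o(1)$, a parameter is at least $\theta_+$ under one prior and at most $\theta_-<\theta_+$ under the other. Project any estimator onto $[\theta_-,\theta_+]$ and rescale it to a test with values in $[0,1]$. By Lemma \ref{lem:tv}, the two error probabilities sum to at least $1-o(1)$. The maximum risk is therefore at least $(1-o(1))(\theta_+-\theta_-)/2$.

Applied to $\sigma^2\in\{1,1+\upsilon\}$, this gives
\[
\mathcal V(r)\ge\frac{(1-o(1))\,\upsilon}{2(1+\upsilon)} .
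\]
For the explained proportion, let $U=\tr L/p=\sum_j\zeta_j/\sqrt{np}$. Then $\theta=U/(1+U)$ under $\Pi_+$, and $\theta\le U/(1+U)$ under $\Pi_-$. The two means of $U$ lie in $[0,r/N]$, and the first exceeds the second by $D$. Both variances are at most $r/(np)=o(D^2)$. By Chebyshev's inequality, for either class,
\[
\mathcal R\ge\frac{(1-o(1))\,D}{2(1+r/N)^2}.
\]
In view of (\ref{D}), letting $\rho\uparrow1$ proves the lower bounds of Theorem \ref{thm:const}. Taking $\rho=1/2$ gives lower bounds of order $R_1$ whenever $r$ exceeds an absolute constant $r_0$.

\paragraph{Bounded $r$.}
For $r\le r_0$, compare $\Sigma=I_p$ with $\Sigma=I_p+(\sqrt\gamma/4)aa'$, where $a$ is random as above. Truncate $\chi$ at $\sqrt2$ and use (\ref{hk}). The total variation distance is at most
\[
\frac12\Big(\sum_{k\ge1}8^{-k}\Big)^{1/2}+P(\chi>\sqrt2)\le\frac12,
\]
since $n$ is large. The two values of $\theta$ differ by $\asymp1/\sqrt{np}\asymp R_1$. For $\mathcal V(r)$, compare $I_p$ with $(1+(np)^{-1/2})I_p$. The Kullback--Leibler divergence of the samples is at most $1/4$, which gives the same order.

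\paragraph{The term $R_2$.}
Let $l=\min(r,\lfloor p/\lambda\rfloor)$. Let $P$ project onto the indicators of $l$ disjoint blocks of $\lfloor p/l\rfloor$ variables, so that $P_{ii}\le2l/p$. Take $S=I_p$, and compare $L=\lambda P$ with $L=\lambda\{1-1/(4\sqrt{nl})\}P$. Both pairs belong to both classes. The Kullback--Leibler divergence of the samples is at most $1/32$. Since $l\lambda\le p$, the values of $\theta$ differ by at least $\sqrt l\,\lambda/(16p\sqrt n)\gtrsim R_2$. The two-point bound finishes the proof. \hfill$\square$

\subsection{Proof of the upper bound in Theorem \ref{thm:sparse}}

Constants may depend on $M$ and $\delta$. For small $c$, condition (\ref{sparsecond}) and $\mu\ge2r$ make $\{r+\log(np)\}/N$ as small as needed. Split the sample in two halves.

\paragraph{A preliminary estimate of $S$.}
The class $\mathcal P_1$ is compact. Choose $(\tilde L,\tilde S)\in\mathcal P_1$ whose sum is closest, in $\|\cdot\|_\infty$, to the sample covariance matrix of the first half. Put $W=\tilde L+\tilde S-\Sigma$ and $B=\tilde S-S$. Since $\Sigma_{ii}\le2M$, Bernstein's inequality gives $\|W\|_\infty\lesssim\sqrt{\log(np)/n}$ outside an event of probability $1/(np)$. That event is negligible, and we condition on a first half outside it.

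Let $P$ and $\tilde P$ project onto the ranges of $L$ and $\tilde L$. We use an incoherence argument of the kind in Chandrasekaran et al. (2011) and Hsu et al. (2011). From $(I_p-\tilde P)(\tilde L-L)(I_p-P)=0$ we get
\[
B=(I_p-\tilde P)W(I_p-P)+\tilde PB+BP-\tilde PBP .
\]
The rows of $P$ and $\tilde P$ have entries at most $\mu/p$ in modulus, Euclidean norm at most $\sqrt{\mu/p}$, and $l_1$ norm at most $\sqrt\mu$. The matrix $B$ has at most $2d$ nonzero entries per row, so $\|B\|_2\le2d\|B\|_\infty$. Hence
\[
\|B\|_\infty\le(1+\sqrt\mu)^2\|W\|_\infty+\frac{6d\mu}p\|B\|_\infty .
\]
As $6d\mu/p\le1/2$, the matrix $\Delta=\tilde S^{-1/2}S\tilde S^{-1/2}-I_p$ satisfies
\begin{equation}\label{Delta}
\|\Delta\|_2\le M\|B\|_2\lesssim d\mu\sqrt{\frac{\log(np)}n}\le\min\Big(c,\;p^{\delta-1/2}\sqrt{\frac pn}\Big).
\end{equation}

\paragraph{Reduction to unweighted traces.}
Let $P_t$ be the spectral projector of $\tilde S$ for the eigenvalues above $t$. Then
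\begin{equation}\label{layer}
\tr S=\tr\tilde S+\tr(\tilde S\Delta)=\tr\tilde S+\int_0^M\tr(P_t\Delta P_t)\,dt .
\end{equation}
For each $x_i$ in the second half, form $P_t\tilde S^{-1/2}x_i+(I_p-P_t)x_i^\circ$, where the $x_i^\circ$ are independent simulated standard Gaussian vectors. The new vectors have covariance $I_p+P_t\Delta P_t+L_t$, with $L_t\succeq0$ of rank at most $r$. By (\ref{Delta}), Proposition \ref{prop} applies to them. Let $\gamma_1\asymp p/n$ be their aspect ratio, and put $F=P_t\Delta P_t/\sqrt{\gamma_1}$. Then $\|F\|_2\lesssim p^{\delta-1/2}$. It remains to estimate $\tr F$.

\paragraph{A test function which is linear to high order.}
Take $\rho=1/2$, an integer $k$ with $k(1/2-\delta)\ge1$, and $\tau=\log(er)$. Solving a Vandermonde system gives $\alpha_1,\ldots,\alpha_k$ with $\sum_i\alpha_i(i/k)^l=\mathbf 1(l=1)$ for $l=1,\ldots,k$. Define
\[
\Phi(\zeta)=\frac8{\tau^2}\sum_{i=1}^k\alpha_i\,f_\tau\Big(\frac ik\psi(\zeta)\Big).
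\]
This function is holomorphic outside $\mathcal K$ and vanishes at infinity. It satisfies $|\Phi|\lesssim\tau^{-2}$ on $[0,\infty)$ and $|\Phi|\lesssim r^{\pi/4}$ on $\mathcal C$.

The function $f_\tau$ is bounded by an absolute constant on $\{|y|\le1/(4\tau^2)\}$, so its $l$-th Taylor coefficient is $O((4\tau^2)^l)$. The $\alpha_i$ cancel the terms of degrees $2,\ldots,k$. Also $4\psi(\zeta)=\zeta+O(|\zeta|^{2k+1})$. Since $\tau\le\log(ep)$, the product $\tau^2\|F\|_2$ is small, and
\begin{equation}\label{lin}
|\Phi(\zeta)-\zeta|\lesssim\tau^{2k}|\zeta|^{k+1}\lesssim1/p\qquad\text{for }|\zeta|\le\|F\|_2 .
\end{equation}

The $\zeta_j$ are now the eigenvalues of $F+L_t/\sqrt{\gamma_1}$. By interlacing, $\zeta_j\ge-\|F\|_2$ for all $j$, $|\zeta_j|\le\|F\|_2$ for $j>r$, and $|\sum_{j>r}\zeta_j-\tr F|\le r\|F\|_2$. Combining these facts with (\ref{lin}) gives
\[
\Big|\sum_j\Phi(\zeta_j)-\tr F\Big|\lesssim\frac r{\tau^2}+r\|F\|_2+1\lesssim\frac r{\log^2(er)} .
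\]
By (\ref{cauchy}) with $b=0$ and Proposition \ref{prop}, the sum $\sum_j\Phi(\zeta_j)$ can be estimated with mean absolute error $\lesssim r^{\pi/4}\lesssim r/\log^2(er)$.

Multiply this estimate by $\sqrt{\gamma_1}$ and insert it into (\ref{layer}), in which the integral is a finite sum. The result is an estimate $\hat V$ with
\[
\E|\hat V-\tr S|\lesssim\sqrt{\frac pn}\,\frac r{\log^2(er)}=pR_1 .
\]
Since $\tr\Sigma\ge p/M$, inequalities (\ref{ratio}) and (\ref{trace}) complete the proof. \hfill$\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Baik, J., G. Ben Arous, and S. P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability} 33, 1643--1697.
\item Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.
\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39, 1012--1041.
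\item Carpentier, A., S. Delattre, E. Roquain, and N. Verzelen (2021). Estimating minimum effect with outlier selection. \emph{Annals of Statistics} 49, 272--294.
\item Chandrasekaran, V., S. Sanghavi, P. A. Parrilo, and A. S. Willsky (2011). Rank-sparsity incoherence for matrix decomposition. \emph{SIAM Journal on Optimization} 21, 572--596.
\item Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces} 1, 317--366.
\item El Karoui, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. \emph{Annals of Statistics} 36, 2757--2790.
\item Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{Journal of the Royal Statistical Society B} 75, 603--680.
\item Fan, J., Y. Yan, and Y. Zheng (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.
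\item Farn\`e, M. (2026). Structural latent dimension under declared links: margins, tangent cones and detection limits. arXiv:2611.19322.
\item Farn\`e, M. and A. Montanari (2020). A large covariance matrix estimator under intermediate spikiness regimes. \emph{Journal of Multivariate Analysis} 176, 104577. arXiv:1711.08950.
\item Gavish, M. and D. L. Donoho (2014). The optimal hard threshold for singular values is $4/\sqrt3$. \emph{IEEE Transactions on Information Theory} 60, 5040--5053.
\item Hsu, D., S. M. Kakade, and T. Zhang (2011). Robust matrix decomposition with sparse corruptions. \emph{IEEE Transactions on Information Theory} 57, 7221--7234.
\item Ke, Z. T., Y. Ma, and X. Lin (2023). Estimation of the number of spiked eigenvalues in a covariance matrix by bulk eigenvalue matching analysis. \emph{Journal of the American Statistical Association} 118, 374--392.
\item Kong, W. and G. Valiant (2017). Spectrum estimation from samples. \emph{Annals of Statistics} 45, 2218--2247.
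\item Kotekal, S. and C. Gao (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.
\item Kritchman, S. and B. Nadler (2008). Determining the number of components in a factor model from limited noisy data. \emph{Chemometrics and Intelligent Laboratory Systems} 94, 19--32.
\item Ledoit, O. and M. Wolf (2015). Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. \emph{Journal of Multivariate Analysis} 139, 360--384.
\item Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.
\item Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Transactions on Information Theory} 54, 5113--5129.
\item Onatski, A., M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Annals of Statistics} 41, 1204--1231.
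\item Passemier, D., Z. Li, and J. Yao (2017). On estimation of the noise variance in high dimensional probabilistic principal component analysis. \emph{Journal of the Royal Statistical Society B} 79, 51--67.
\item Pastur, L. and M. Shcherbina (2011). \emph{Eigenvalue Distribution of Large Random Matrices}. American Mathematical Society.
\item Perry, A., A. S. Wein, A. S. Bandeira, and A. Moitra (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Annals of Statistics} 46, 2416--2451.
\item Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{list}

\end{document}
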